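\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bf Learned affine reconstruction for inverse problems:\\ sharp sample error rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample error estimates for learned reconstruction methods involve the metric entropy of the parameter class, raised to the power $1$ or $1/2$. This work shows that for affine methods, such as learned Tikhonov regularization, and sub-Gaussian data, the correct power is $1/4$, and that ill-posedness lowers it further.

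Let the entropy at scale $r$ be at most of order $r^{-1/s}$, and let the singular values of the forward operator decay as $k^{-b}$. Then the worst-case sample error of empirical risk minimization with $m$ training pairs is of order $m^{-\min\{1/2,\,b+2s\}}$, whereas Ratti's chaining estimate gives $m^{-\min\{1/2,\,s/2\}}$. Reflecting the noise in the training set improves the rate to $m^{-\min\{1/2,\,2b+2s\}}$, and no rule that selects a parameter in the class does better. The exact exponent of empirical risk minimization is also found for heavier tails. Upper and lower bounds agree up to constants, except for a logarithm when the two entries of the minimum coincide.
\end{abstract}

\section{Introduction}

A reconstruction method learned from examples is useful only if it performs well on new measurements. Since inverse problems are naturally posed in function spaces, one would like to quantify this independently of the discretization. Ratti \cite{ratti} proposed a general way of doing so. It bounds the sample error in terms of the covering numbers $\mathcal N(\Theta,r)$ of the parameter class, the H\"older stability of the reconstruction with respect to the parameter, and the tails of the loss.

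A basic instance of that theory is generalized Tikhonov regularization \cite[Section 7.3]{ratti}. If $\log\mathcal N(\Theta,r)\lesssim r^{-1/s}$, the rates given in \cite[Corollary 7.2]{ratti} are $m^{-\min\{1/2,s\}}$ for bounded data and $m^{-\min\{1/2,s/2\}}$ for sub-Gaussian data. They suggest that Gaussian data are harder than bounded ones, and they do not depend on the forward operator.

The goal of this paper is to determine how far these rates can be improved. Let the singular values of the forward operator decay as $k^{-b}$, $b\ge0$. Let the standardized one-dimensional marginals of signal and noise have tails at most of order $\exp(-ct^\gamma)$, $0<\gamma\le2$, so that $\gamma=2$ is the sub-Gaussian case. For Tikhonov regularization, and for every affine method with Lipschitz dependence on its parameter, the outcome is the following.
\begin{enumerate}
\item The worst-case sample error of empirical risk minimization decays with exponent exactly
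\[
\min\big\{\tfrac12,\ b+(1+\tfrac\gamma2)s\big\}.
\]
\item Adding to each training pair $(x_j,y_j)$ its reflection $(x_j,2Ax_j-y_j)$ guarantees the exponent
\[
\min\big\{\tfrac12,\ 2b+(1+\tfrac\gamma2)s\big\}.
\]
\item For $\gamma=2$, no rule with values in $\Theta$ has a larger worst-case exponent, even if the signal is Gaussian and the noise distribution is known.
\end{enumerate}
Thus, for denoising ($b=0$) and small $s$, the sub-Gaussian exponent of \cite{ratti} can be multiplied by four and no more. The exponent for bounded data, on the other hand, turns out to be optimal, so that Gaussian data are the easier case.

The main tool is a dimension-free maximal inequality. For sub-Gaussian vectors, the empirical averages of $e^H$ bilinear forms of norm at most one are uniformly within $O(H^{1/4}/\sqrt m)$ of their means, in expectation. This is informative up to $H\approx m^2$, while the usual union bound stops at $H\approx m$.

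The paper is organized as follows:
\begin{itemize}
\item Section \ref{sec:setup} fixes the statistical model and the learning rules.
\item Section \ref{sec:review} discusses the closest results and the origin of the techniques.
\item Section \ref{sec:upper} proves the maximal inequality and the sample error estimates.
\item Section \ref{sec:lower} constructs classes of Tikhonov regularizers that give the matching lower bounds.
\end{itemize}

\section{Affine reconstruction methods: the statistical setup}
\label{sec:setup}

This section specializes the framework of \cite{ratti} to affine reconstructions. All Hilbert spaces are real and separable. For an operator $T$, the symbols $\|T\|$, $\|T\|_{\HS}$ and $\|T\|_{\tr}$ denote the operator, Hilbert--Schmidt and trace norms, and
\[
s_k(T)=\inf\{\|T-T'\|:\operatorname{rank}T'<k\}.
\]
For compact $T$ these are the singular values. For a random scalar or vector $u$ we write $\|u\|_p=(\E\|u\|^p)^{1/p}$. Constants hidden in $\lesssim$ never depend on $m$.

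\subsection{Signal and noise}

Let $A\colon X\to Y$ be a known bounded operator between Hilbert spaces, and let $y=Ax+\varepsilon$. Fix $\gamma\in(0,2]$ and $\kappa\ge1$. A square-integrable random vector $u$ in a Hilbert space $U$ is called \emph{$(\gamma,\kappa)$-regular} if
\begin{equation}\label{eq:regular}
\|\<u,e\>\|_p\le\kappa\,p^{1/\gamma}\,\|\<u,e\>\|_2\qquad\text{for all }e\in U,\ p\ge2 .
\end{equation}
Bounded linear maps preserve this property. Expanding $\|u\|^2$ in an orthonormal basis and using Minkowski's inequality in $L^{p/2}$ gives
\begin{equation}\label{eq:norm}
\|u\|_p\le\kappa\,p^{1/\gamma}\|u\|_2 .
\end{equation}

\begin{assumption}\label{ass:data}
The vectors $x$ and $\varepsilon$ are independent, $\E\varepsilon=0$, $\E\|x\|^2\le2$ and $\E\|\varepsilon\|^2\le2$. Both $x-\E x$ and $\varepsilon$ are $(\gamma,\kappa)$-regular.
\end{assumption}

The value $2$ is only a normalization. For $\gamma=2$, condition \eqref{eq:regular} is the notion of sub-Gaussianity used in \cite{tikhonov}, and Gaussian vectors satisfy it with $\kappa=1$. The case $\gamma=1$ includes log-concave distributions. No independence of coordinates is required.

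A scalar affine function of $(x,\varepsilon)$ is the sum of a constant and of two independent centered terms, and these three summands are orthogonal in $L^2$. Hence every continuous affine image of $(x,\varepsilon)$ is $(\gamma,\sqrt3\kappa)$-regular.

\subsection{Reconstruction operators}

\begin{assumption}\label{ass:affine}
The metric space $(\Theta,d)$ is compact, with diameter $D>0$, and
\[
R_\theta(y)=W_\theta Ty+c_\theta ,
\]
where $T\colon Y\to U$ and $W_\theta\colon U\to X$ are bounded operators and $c_\theta\in X$. For some $K>0$, $\alpha\in(0,1]$ and $b\ge0$,
\begin{gather*}
\|W_\theta\|+\|c_\theta\|\le K,\qquad \|W_\theta-W_{\theta'}\|+\|c_\theta-c_{\theta'}\|\le K\,d(\theta,\theta')^\alpha,\\
s_k(A)\le Kk^{-b},\qquad s_k(T)\le Kk^{-b}.
\end{gather*}
\end{assumption}

With $T=I$ and $b=0$, these are the stability and growth conditions of \cite[Section 7.2]{ratti}, written for affine maps. The main example is the quadratic case of the Elastic-Net family in \cite[Section 7.3]{ratti}. For a fixed $\eta>0$ and $\theta=(h,B)$, with $h\in X$ and $B\colon X\to X$ bounded, it reads
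\begin{equation}\label{eq:tikhonov}
\begin{aligned}
R_\theta(y)&=\argmin_{x\in X}\Big\{\tfrac12\|Ax-y\|^2+\|Bx-h\|^2+\eta\|x\|^2\Big\}\\
&=(A^*A+2B^*B+2\eta I)^{-1}(A^*y+2B^*h).
\end{aligned}
\end{equation}
Let us call a \emph{Tikhonov class} any set of pairs $(h,B)$ that is compact for the metric $\|h-h'\|+\|B-B'\|$. The inverse in \eqref{eq:tikhonov} has norm at most $1/(2\eta)$. By the resolvent identity, every Tikhonov class therefore satisfies Assumption \ref{ass:affine} with $\alpha=1$ and $T=A^*$, as soon as $s_k(A)\lesssim k^{-b}$.

\subsection{Targets and sample error}

The loss is $\ell(x,y;\theta)=\frac12\|R_\theta(y)-x\|^2$, its expectation is $L(\theta)$, and $\theta^\star$ minimizes $L$ on $\Theta$. Given independent copies $(x_j,y_j)_{j=1}^m$ of $(x,y)$, the \emph{empirical target} $\hat\theta$ minimizes
\[
\hat L(\theta)=\frac1m\sum_{j=1}^m\ell(x_j,y_j;\theta).
\]
Since $A$ is known, one can also compute $2Ax_j-y_j=Ax_j-\varepsilon_j$. The \emph{reflected target} $\check\theta$ minimizes
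\begin{equation}\label{eq:reflected}
\begin{aligned}
\check L(\theta)&=\frac1{2m}\sum_{j=1}^m\big(\ell(x_j,y_j;\theta)+\ell(x_j,2Ax_j-y_j;\theta)\big)\\
&=\frac1{2m}\sum_{j=1}^m\big(\|R_\theta(Ax_j)-x_j\|^2+\|W_\theta T\varepsilon_j\|^2\big).
\end{aligned}
\end{equation}
The second expression shows that $\E\check L(\theta)=L(\theta)$, whether or not the noise is symmetric. Minimizers exist by compactness and are chosen measurably. More generally, a \emph{learning rule} is a measurable map $\tilde\theta$ from training sets to $\Theta$, and its sample error is $L(\tilde\theta)-L(\theta^\star)$.

\section{A short review of related results}
\label{sec:review}

\paragraph*{Sample error of learned regularizers.}
Alberti, De Vito, Lassas, Ratti and Santacesaria \cite{tikhonov} studied Tikhonov classes defined by a Hilbert--Schmidt constraint and containing the optimal regularizer. They proved a covering bound for supervised learning with bounded data, and the rate $m^{-1/2}$ for an unsupervised plug-in estimator. Sparsity-promoting regularizers are treated in \cite{sparse}, and general compact classes in \cite{ratti}. Estimates for particular linear estimators and operator classes can be found in \cite{holler,chen}. Here, as in \cite{ratti}, the class is constrained only by its entropy and need not contain the best affine estimator.

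\paragraph*{Chaining and quadratic forms.}
For sub-exponential losses, \cite[Proposition 6.3]{ratti} integrates the first power of the entropy. Chaining with Bernstein's inequality, as in \cite{dirksen,wu}, reduces the power in the leading term to $1/2$. The square root of the operator-norm entropy also appears in the bounds for suprema of chaos processes \cite{kmr,dirksen}. The corresponding rate is $m^{-\min\{1/2,s\}}$. To our knowledge, this is the best that previous estimates give for general Tikhonov classes.

\paragraph*{Information and matrix learning.}
The use of mutual information to control the bias of a data-dependent choice is due to Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu}. Bounds in terms of single observations and of pairs appear in \cite{bu} and \cite{pairs}. The proof below uses the information between one observation and a conditionally independent copy of it, in a chain-rule argument reminiscent of correlation rounding \cite{rt}.

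A related quadratic saving was discovered by Amsel et al.\ \cite{amsel}. They approximate a matrix from a family of size $e^H$ with about $\sqrt H$ adaptively chosen products with the matrix and its transpose. That result concerns a query algorithm, rather than uniform convergence on an independent sample. Their lower bound and Proposition \ref{prop:minimax} rest on the same count: an $N\times N$ matrix has $N^2$ parameters and takes about $N$ vectors to learn. Finally, \eqref{eq:reflected} is an instance of the method of antithetic variates \cite{hm}.

\section{Sample error estimates: upper bounds}
\label{sec:upper}

The loss of an affine method is a bilinear form in the data. Section \ref{ssec:max} bounds the fluctuations of finitely many such forms, Section \ref{ssec:decay} takes ill-posedness into account, and Section \ref{ssec:chain} passes to compact classes.

Let $u\in U$ and $v\in V$ be $(\gamma,\kappa)$-regular random vectors, with arbitrary dependence between them. Let $z_j=(u_j,v_j)$, $j=1,\dots,m$, be independent copies of $z=(u,v)$. For a bounded operator $M\colon U\to V$, set
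\[
Z(M)=\frac1m\sum_{j=1}^m\<Mu_j,v_j\>-\E\<Mu,v\>.
\]

\subsection{A maximal inequality for bilinear forms}
\label{ssec:max}

\begin{proposition}\label{prop:max}
Let $\mathcal M$ be a nonempty finite set of operators of norm at most $1$, and let $H=1+\log\#\mathcal M$. Then
\begin{equation}\label{eq:max}
\E\max_{M\in\mathcal M}|Z(M)|\le C(\gamma,\kappa)\,\|u\|_2\|v\|_2\,\frac{H^{1/(2+\gamma)}}{\sqrt m}.
\end{equation}
\end{proposition}

The idea is that the maximizer carries at most $H/m$ units of information about each observation. Two observations that are linked only through the maximizer then share at most $H/m^2$. The square of the left-hand side of \eqref{eq:max} can be compared with a correlation between two such observations.

\begin{proof}
All constants depend only on $\gamma$ and $\kappa$. Let $\Sigma_u=\E[u\otimes u]$ and $\Sigma_v=\E[v\otimes v]$. The projections of $u$ and $v$ onto the leading eigenvectors of these operators are regular and converge to $u$ and $v$ in $L^2$. Both sides of \eqref{eq:max} pass to the limit. We may thus assume that $U,V$ are finite-dimensional, that $\Sigma_u,\Sigma_v$ are invertible, and, by scaling, that $\|u\|_2=\|v\|_2=1$.

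Replacing $\mathcal M$ by $\mathcal M\cup(-\mathcal M)$ removes the absolute value, and $\log\#\mathcal M\le H$ still holds. Put
\[
\delta=Hm^{-1-\gamma/2}.
\]
The claim is that $\E\max_M Z(M)\lesssim\delta^{1/(2+\gamma)}$. The left-hand side is at most $2$, so let us assume $\delta\le1$. Denote by $\rho$ the law of $z$, and let $\nu(z)=\|u\|\|v\|$. By \eqref{eq:norm}, each moment of $\nu$ is bounded by a constant. Integrals below are taken with respect to $\rho$ or $\rho\otimes\rho$.

\medskip\noindent\emph{Step 1: two information bounds.}
Let $\hat M$ be the first maximizer of $Z$ in a fixed ordering of $\mathcal M$. It is a symmetric function of the sample, so the pairs $(z_j,\hat M)$ have the same law for all $j$. Let $p_M=\Prob[\hat M=M]$. When $p_M>0$, let $f_M\le1/p_M$ be the density, with respect to $\rho$, of the law of $z_1$ given $\hat M=M$. Then $\sum_Mp_Mf_M=1$ and
\begin{equation}\label{eq:bias}
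\E\max_MZ(M)=\sum_Mp_M\int\<Mu,v\>\,(f_M-1).
\end{equation}
Given the sample, draw $z'$ from the density $f_{\hat M}$. Then $z'$ has law $\rho$, and each pair $(z_j,z')$ has density
\[
F(z,z')=\sum_Mp_Mf_M(z)f_M(z').
\]
Let $\mathcal I$ denote mutual information. Since the $z_j$ are independent, the chain rule gives $\sum_j\mathcal I(z_j;\zeta)\le\mathcal I(z_1,\dots,z_m;\zeta)$ for any random variable $\zeta$. Let us use this with $\zeta=\hat M$, and then with $\zeta=z'$ together with the data processing inequality:
\[
m\,\mathcal I(z_1;\hat M)\le H,\qquad m\,\mathcal I(z_1;z')\le\mathcal I(\hat M;z')=\mathcal I(\hat M;z_1).
\]
In terms of $\varphi(t)=t\log t-t+1\ge0$, this reads
\begin{equation}\label{eq:info}
\sum_Mp_M\int\varphi(f_M)\le\frac Hm,\qquad \iint\varphi(F)\le\frac H{m^2}.
\end{equation}

\medskip\noindent\emph{Step 2: truncation.}
Set $t=1+m^{\gamma/2}$, $q=(2+\gamma)/\gamma$ and $\Lambda=\delta^{-1/q}$. Define
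\[
g_M=f_M\,\mathbf 1_{\{f_M\le e^t,\ \nu\le\Lambda\}},\qquad \omega=1-\sum_Mp_Mg_M\in[0,1].
\]
On $\{f_M>e^t\}$ we have $\varphi(f_M)\ge(t-1)f_M$. By \eqref{eq:info} and Markov's inequality,
\begin{equation}\label{eq:mass}
\int\omega\le\frac H{m(t-1)}+\rho(\nu>\Lambda)\le\delta+\delta\|\nu\|_q^q\lesssim\delta .
\end{equation}
Replacing $f_M$ by $g_M$ changes \eqref{eq:bias} by at most
\[
\int\nu\omega\le\|\nu\|_2\Big(\int\omega\Big)^{1/2}\lesssim\delta^{1/2}\le\delta^{1/(2+\gamma)}.
\]
It remains to show that
\begin{equation}\label{eq:goal}
\Xi:=\sum_Mp_M\int\<Mu,v\>(g_M-1)\qquad\text{satisfies}\qquad\Xi^2\lesssim\delta^{2/(2+\gamma)}=\delta^{1-1/q}.
\end{equation}

\medskip\noindent\emph{Step 3: eliminating the operators.}
Let $\tilde u=\Sigma_u^{-1/4}u$ and $\tilde v=\Sigma_v^{-1/4}v$. Then
\[
\<Mu,v\>=\<\Sigma_v^{1/4}M\Sigma_u^{1/4},\,\tilde v\otimes\tilde u\>_{\HS}.
\]
Moreover, since $\|M\|\le1$,
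\[
\|\Sigma_v^{1/4}M\Sigma_u^{1/4}\|_{\HS}^2=\tr(\Sigma_v^{1/2}M\Sigma_u^{1/2}M^*)\le\|\Sigma_v^{1/2}\|_{\HS}\|\Sigma_u^{1/2}\|_{\HS}=1 .
\]
Let us introduce
\[
\mathcal K(z,z')=\<\tilde u,\tilde u'\>\<\tilde v,\tilde v'\>,\qquad G(z,z')=\sum_Mp_Mg_M(z)g_M(z').
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:square}
\Xi^2\le\sum_Mp_M\Big\|\int(\tilde v\otimes\tilde u)(g_M-1)\Big\|_{\HS}^2=\iint\mathcal K\,\big(G-1+\omega(z)+\omega(z')\big).
\end{equation}
For fixed $z$, the linear form $u'\mapsto\<\tilde u,\tilde u'\>=\<\Sigma_u^{-1/2}u,u'\>$ has $L^2(\rho)$ norm $\|u\|$, and likewise for $v$. By \eqref{eq:regular} and H\"older's inequality,
\[
\|\mathcal K(z,\cdot)\|_{L^p(\rho)}\le\kappa^2(2p)^{2/\gamma}\nu(z),\qquad p\ge1 .
\]
In particular, each moment of $\mathcal K$ under $\rho\otimes\rho$ is bounded by a constant. Let $\mathcal K_0=|\mathcal K|/\nu(z)$, with $\mathcal K_0=0$ where $\nu(z)=0$. The same estimate gives $\iint\mathcal K_0^{j\gamma/2}\le(2\kappa^\gamma j)^j$ for all integers $j\ge1$. Summing the exponential series, we find a constant $c>0$ such that
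\begin{equation}\label{eq:exp}
\iint\exp\big(4c\,\mathcal K_0^{\gamma/2}\big)\le2 .
\end{equation}

\medskip\noindent\emph{Step 4: estimating the double integral.}
We have $0\le G\le\min\{F,e^t\}$, and by \eqref{eq:mass}
\[
\iint(F-G)=\sum_Mp_M\Big(1-\big(\textstyle\int g_M\big)^2\Big)\le2\int\omega\lesssim\delta .
\]
Let $\mathcal A=\{G>e^2\}$. Outside $\mathcal A$ it holds that $|G-1|\le e^2$. Therefore
\[
|G-1+\omega(z)+\omega(z')|\le G_1+G_2+G\mathbf 1_{\mathcal A},
\]
where
\[
G_1=\min\{|F-1|,e^2\},\qquad G_2=\min\{F-G,e^2\}+\omega(z)+\omega(z').
\]

Since $\varphi(1)=\varphi'(1)=0$, $\varphi''\ge e^{-2}$ on $(0,e^2]$ and $\varphi\ge1$ on $[e^2,\infty)$, we have $G_1^2\lesssim\varphi(F)$. By Cauchy--Schwarz and \eqref{eq:info}, $\iint|\mathcal K|G_1\lesssim\sqrt H/m$.

The function $G_2$ is bounded by $e^2+2$ and has integral $\lesssim\delta$. By H\"older's inequality, $\iint|\mathcal K|G_2\lesssim\delta^{1-1/q}$.

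On $\mathcal A$ we have
\[
\nu(z)\le\Lambda,\qquad 2<\log G\le t,\qquad G\log G\le2\varphi(G)\le2\varphi(F).
\]
Also, $(\rho\otimes\rho)(\mathcal A)\le H/m^2$ by \eqref{eq:info}. Consider first the part of $\mathcal A$ where $c\,\mathcal K_0^{\gamma/2}\le\log G$. There, because $\gamma\le2$,
\[
|\mathcal K|G\lesssim\Lambda(\log G)^{2/\gamma}G\lesssim\Lambda\,t^{2/\gamma-1}\varphi(F).
\]
This part contributes at most a constant times $\Lambda m^{1-\gamma/2}H/m^2=\Lambda\delta=\delta^{1-1/q}$. On the rest of $\mathcal A$ we have $G\le\exp(c\,\mathcal K_0^{\gamma/2})$. H\"older's inequality with exponents $4,4,2$ and \eqref{eq:exp} bound its contribution by
\[
\iint|\mathcal K|\exp\big(c\,\mathcal K_0^{\gamma/2}\big)\mathbf 1_{\mathcal A}\lesssim\frac{\sqrt H}m .
\]

Finally, $\sqrt H/m\le H^{2/(2+\gamma)}/m=\delta^{1-1/q}$. Inserting these bounds in \eqref{eq:square} proves \eqref{eq:goal}.
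\end{proof}

\subsection{The effect of spectral decay}
\label{ssec:decay}

Let $\lambda_1(u)\ge\lambda_2(u)\ge\dots$ be the eigenvalues of $\Sigma_u$, padded with zeros if needed, and set
\[
\tau_n(u)=\Big(\sum_{k\ge n}\lambda_k(u)\Big)^{1/2}.
\]
This is the minimum of $\|u-Pu\|_2$ over orthogonal projections $P$ of rank less than $n$. Consequently, for any bounded operator $T$,
\begin{equation}\label{eq:tau}
\tau_n(Tu)\le s_n(T)\|u\|_2,\qquad \tau_{n+1}\big((1,u)\big)\le\tau_n(u).
\end{equation}

\begin{proposition}\label{prop:decay}
Suppose that $\tau_n(u)\le Kn^{-a_1}$ and $\tau_n(v)\le Kn^{-a_2}$ for all $n$, where $a_1,a_2\ge0$ and $a=a_1+a_2<1/2$. For $\mathcal M$ and $H$ as in Proposition \ref{prop:max},
\[
\E\max_{M\in\mathcal M}|Z(M)|\le C\,\frac{H^{(1-2a)/(2+\gamma)}}{\sqrt m},\qquad \E\sup_{\|M\|\le1}|Z(M)|\le C\,m^{-a},
\]
where $C$ depends only on $\gamma,\kappa,a,K$.
\end{proposition}

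\begin{proof}
Let $(e_k)$ and $(e_k')$ be the ordered eigenvectors of $\Sigma_u$ and $\Sigma_v$. Write $u^k=\<u,e_k\>$ and $u^{\ge k}=\sum_{l\ge k}u^le_l$, and similarly for $v$. For every $n\ge1$,
\[
\<Mu,v\>=\sum_{k<n}\Big(\<Me_k,\,u^kv^{\ge k}\>+\<M^*e_k',\,v^ku^{\ge k+1}\>\Big)+\<Mu^{\ge n},v^{\ge n}\>.
\]
Uniformly in $\|M\|\le1$, the contribution of $\<Me_k,u^kv^{\ge k}\>$ to $|Z(M)|$ is at most the distance between the empirical and the true mean of the vector $u^kv^{\ge k}$. By \eqref{eq:norm}, the expectation of this distance is at most
\[
\frac{\|u^k\|_4\|v^{\ge k}\|_4}{\sqrt m}\lesssim\frac{\lambda_k(u)^{1/2}\tau_k(v)}{\sqrt m}\lesssim\frac{k^{-1/2-a}}{\sqrt m},
\]
where we used $\frac k2\lambda_k(u)\le\tau_{\lceil k/2\rceil}(u)^2$. The terms with $M^*$ are treated in the same way. Hence the sum over $k<n$ contributes at most a constant times $n^{1/2-a}/\sqrt m$.

The vectors $u^{\ge n}$ and $v^{\ge n}$ are regular, and the product of their $L^2$ norms is at most $K^2n^{-a}$. For the first claim, apply Proposition \ref{prop:max} to them and take $n=\lceil H^{2/(2+\gamma)}\rceil$. For the second, bound their contribution by $2K^2n^{-a}$ and take $n=m$.
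\end{proof}

\subsection{Chaining and convergence rates}
\label{ssec:chain}

\begin{proposition}\label{prop:chain}
Let Assumptions \ref{ass:data} and \ref{ass:affine} hold, and let $0\le a<1/2$. Suppose that either $\tilde\theta=\hat\theta$ and $a\le b$, or $\tilde\theta=\check\theta$ and $a\le2b$. Then, for every $r\in(0,D]$,
\begin{equation}\label{eq:chain}
\E[L(\tilde\theta)-L(\theta^\star)]\le\frac C{\sqrt m}\int_{r/4}^D\big(1+\log\mathcal N(\Theta,t)\big)^{\frac{1-2a}{2+\gamma}}\,t^{\alpha-1}\,dt+C\,m^{-a}r^\alpha,
\end{equation}
where $C$ depends only on $\gamma,\kappa,a,\alpha,K$.
\end{proposition}

\begin{proof}
Define $\bar W_\theta\colon\R\times U\to X$ by $\bar W_\theta(\lambda,\xi)=\lambda c_\theta+W_\theta\xi$. For $u\in\R\times U$ and $v=(u,x)$,
\begin{equation}\label{eq:bilinear}
\tfrac12\|\bar W_\theta u-x\|^2=\<M_\theta u,v\>+\tfrac12\|x\|^2,\qquad M_\theta u=\big(\tfrac12\bar W_\theta^*\bar W_\theta u,\,-\bar W_\theta u\big).
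\end{equation}
Assumption \ref{ass:affine} gives $\|M_\theta-M_{\theta'}\|\lesssim d(\theta,\theta')^\alpha$.

For the empirical target, take $u=(1,Ty)$. Both $u$ and $v$ are affine images of $(x,\varepsilon)$, hence regular. By \eqref{eq:tau}, Proposition \ref{prop:decay} applies with $(a_1,a_2)=(a,0)$. Since $\hat L(\hat\theta)\le\hat L(\theta^\star)$,
\begin{equation}\label{eq:basic}
L(\hat\theta)-L(\theta^\star)\le\sup_{\theta\in\Theta}|Z(M_\theta-M_{\theta^\star})| .
\end{equation}

For the reflected target, \eqref{eq:reflected} gives the same inequality with a sum of two suprema. The first comes from \eqref{eq:bilinear} with $u=(1,TAx)$. Since $s_{2k-1}(TA)\le s_k(T)s_k(A)\le K^2k^{-2b}$, Proposition \ref{prop:decay} applies with $(a_1,a_2)=(a,0)$. The second has $u=v=T\varepsilon$ and $M_\theta=\frac12W_\theta^*W_\theta$, and Proposition \ref{prop:decay} applies with $a_1=a_2=a/2$.

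In each case it is enough to bound the expectation of a supremum as in \eqref{eq:basic}. Let $r_k=2^{-k}D$, and let $n$ be the first index with $r_n\le r$. Set $\pi_0\theta=\theta^\star$. For $k\ge1$, let $\pi_k\theta$ be a point nearest to $\theta$ in a minimal $r_k$-covering of $\Theta$. Then
\[
M_\theta-M_{\theta^\star}=\sum_{k=1}^n(M_{\pi_k\theta}-M_{\pi_{k-1}\theta})+(M_\theta-M_{\pi_n\theta}).
\]
The $k$-th increment takes at most $\mathcal N(\Theta,r_k)^2$ values, each of norm $\lesssim r_k^\alpha$. The remainder has norm $\lesssim r^\alpha$. The two parts of Proposition \ref{prop:decay} bound the expected supremum by a constant times
\[
\frac1{\sqrt m}\sum_{k=1}^nr_k^\alpha\big(1+\log\mathcal N(\Theta,r_k)\big)^{\frac{1-2a}{2+\gamma}}+m^{-a}r^\alpha .
\]
Comparing the $k$-th summand with the integral over $(r_k/2,r_k)\subset(r/4,D)$ gives \eqref{eq:chain}.
\end{proof}

\begin{cor}\label{cor:rates}
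Let Assumptions \ref{ass:data} and \ref{ass:affine} hold, and let $\log\mathcal N(\Theta,r)\lesssim r^{-1/s}$ for some $s>0$. Put
\[
\beta=b+(1+\tfrac\gamma2)\alpha s\quad\text{if }\tilde\theta=\hat\theta,\qquad\qquad\beta=2b+(1+\tfrac\gamma2)\alpha s\quad\text{if }\tilde\theta=\check\theta .
\]
Then, for $m\ge2$ and uniformly over the distributions in Assumption \ref{ass:data},
\[
\E[L(\tilde\theta)-L(\theta^\star)]\lesssim
\begin{cases}
m^{-\beta}&\text{if }\beta<1/2,\\
m^{-1/2}\log m&\text{if }\beta=1/2,\\
m^{-1/2}&\text{if }\beta>1/2 .
\end{cases}
\]
\end{cor}

\begin{proof}
Take $a=b$ or $a=2b$, respectively. If this value is at least $1/2$, take instead any $a\in[0,1/2)$ with $a+(1+\frac\gamma2)\alpha s>1/2$, and call this sum $\beta$. The integrand in \eqref{eq:chain} is then $\lesssim t^{\mu-1}$, where
\[
\mu=\alpha-\frac{1-2a}{(2+\gamma)s}=\frac{\beta-1/2}{(1+\gamma/2)s}.
\]
Choose $r=Dm^{-(1+\gamma/2)s}$. The last term of \eqref{eq:chain} is of order $m^{-\beta}$. In the three cases, the integral is at most of order $m^{1/2-\beta}$, $\log m$ and $1$.
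\end{proof}

\section{Examples: matching lower bounds}
\label{sec:lower}

This section shows that the exponents above are attained by the regularizers \eqref{eq:tikhonov}. Section \ref{ssec:blocks} prepares a convenient family of them. Section \ref{ssec:minimax} gives a lower bound for all learning rules, Section \ref{ssec:erm} gives one for the empirical target, and Section \ref{ssec:compare} compares the resulting rates.

Throughout, $\eta>0$ and $b\ge0$ are fixed, and $A$ is any operator such that
\begin{equation}\label{eq:svd}
Ae_k=\sigma_ke_k',\qquad c_0k^{-b}\le\sigma_k\le k^{-b}\qquad(k\ge1).
\end{equation}
Here $c_0>0$, $(e_k)$ is an orthonormal basis of $X$, and $(e_k')$ is an orthonormal system in $Y$. The identity is an example with $b=0$. The classes constructed below do not depend on $m$. As usual in minimax bounds, the unfavorable distribution does.

\subsection{A family of Tikhonov regularizers}
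\label{ssec:blocks}

Let $0<w\le1/(3+3\eta)$ be a constant, which each proof will take sufficiently small. For a self-adjoint operator $E$ on $X$ with $\|E\|\le1/2$, define
\[
B(E)=\Big[\tfrac12\big(w^{-1}(I+E)^{-1}-A^*A-2\eta I\big)\Big]^{1/2}.
\]
The operator in square brackets is at least $\frac12I$, so $E\mapsto B(E)$ is well defined, injective and Lipschitz in operator norm. By \eqref{eq:tikhonov},
\[
R_{(0,B(E))}=w(I+E)A^* .
\]
A compact set $\mathcal E$ of such operators with $\log\mathcal N(\mathcal E,r)\lesssim r^{-1/s}$ therefore yields a Tikhonov class with the same bound. From now on $E$ is used as the parameter. With $u=A^*y$,
\begin{equation}\label{eq:Delta}
\Delta(E):=\ell(x,y;E)-\ell(x,y;0)=-w\<Eu,x\>+w^2\big(\<Eu,u\>+\tfrac12\|Eu\|^2\big).
\end{equation}
This expression is additive over operators that act on mutually orthogonal subspaces.

For $N\in\mathbb D=\{4,16,64,\dots\}$, let
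\[
X_N=\operatorname{span}\{e_k:N\le k<2N\},\qquad X_N'=\operatorname{span}\{e_l:2N\le l<3N\}.
\]
The blocks $X_N\oplus X_N'$ are mutually orthogonal; let $P_N$ be the projections onto them. On the $N$-th block the singular values lie in $[c_1N^{-b},N^{-b}]$, where $c_1=3^{-b}c_0$. For an $N\times N$ matrix $M\colon X_N'\to X_N$, let
\[
M^\sharp=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}\quad\text{on }X_N\oplus X_N',
\]
extended by zero to $X$. Since $\|P_Nu\|\le N^{-b}\|y\|$, formula \eqref{eq:Delta} gives
\begin{equation}\label{eq:linear}
\big|\Delta(rM^\sharp)+wr\<M^\sharp u,x\>\big|\le2w^2rN^{-2b}\|y\|^2\qquad\text{for }\|M\|\le1,\ 0\le r\le\tfrac12 .
\end{equation}

\subsection{A lower bound for every learning rule}
\label{ssec:minimax}

\begin{proposition}\label{prop:minimax}
Let $A$ satisfy \eqref{eq:svd} and let $s>0$. There are a Tikhonov class $\Theta$ with $\log\mathcal N(\Theta,r)\lesssim r^{-1/s}$ and a constant $c>0$ with the following property. For every zero-mean noise distribution with $\E\|\varepsilon\|^2\le2$, every $m$ and every learning rule $\tilde\theta$, there is a centered Gaussian signal, independent of the noise and with $\E\|x\|^2=1$, such that
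\[
\E[L(\tilde\theta)-L(\theta^\star)]\ge c\,m^{-\min\{1/2,\,2b+2s\}} .
\]
\end{proposition}

\begin{proof}
We use the following fact twice. Let $\Sigma,\Sigma'$ be positive definite matrices, and let $\Sigma'^{-1}\Sigma$ have eigenvalues $1+\mu_i$ with $|\mu_i|\le1/2$. Then the Kullback--Leibler divergence between the centered Gaussians with these covariances is
\begin{equation}\label{eq:KL}
\frac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\frac12\sum_i\mu_i^2 .
\end{equation}
As the noise distribution is fixed, the divergence between the laws of the two training sets is $m$ times this quantity. Notice also that $\E\|y\|^2\le3$.

\medskip\noindent\emph{The case $2b+2s<1/2$.}
Put $r_N=\frac12N^{-2s}$ and
\[
\mathcal E=\Big\{\sum_{N\in\mathbb D}r_NM_N^\sharp:\ \|M_N\|\le1\Big\}.
\]
This set is compact. To cover it at scale $r$, discard the blocks with $r_N\le r$ and use the volumetric bound on the others. This gives
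\[
\log\mathcal N(\mathcal E,r)\le\sum_{N\in\mathbb D:\ r_N>r}N^2\log(3r_N/r)\lesssim r^{-1/s}.
\]

There is an absolute constant $C_0\ge1$ such that an $N\times N$ matrix of independent uniform signs has norm at most $C_0\sqrt N$ with probability at least $1/2$ \cite[Theorem 4.4.5]{vershynin}. Let $N$ be the smallest element of $\mathbb D$ with $N\ge4C_0^2m/c_1^4$. Let $S$ be such a sign matrix divided by $C_0\sqrt N$ and conditioned on $\|S\|\le1$. Given $S$, let the signal be centered Gaussian with covariance
\[
\Sigma_S=\frac1{2N}\Big(P_N+\frac12S^\sharp\Big),
\]
which has trace one. Index the rows and columns of $M$ by $N\le k<2N$ and $2N\le l<3N$, and write $M^\sigma_{kl}=(\sigma_k^2+\sigma_l^2)M_{kl}$. For fixed $S$ and $M$,
\[
\E\<M^\sharp u,x\>=\tr(M^\sharp A^*A\Sigma_S)=\frac1{4N}\<M^\sigma,S\>_{\HS}.
\]

Let $\tilde M$ be the matrix that the learning rule selects in block $N$. Replacing $\tilde M$ by $S$, and keeping the other blocks, gives another element of $\mathcal E$. By the additivity of $\Delta$ and by \eqref{eq:linear},
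\begin{equation}\label{eq:excess}
L(\tilde\theta)-L(\theta^\star)\ge wr_N\Big(\frac{\<S^\sigma,S\>_{\HS}-\<\tilde M^\sigma,S\>_{\HS}}{4N}-12wN^{-2b}\Big).
\end{equation}
Since $\|S\|_{\HS}^2=N/C_0^2$, we have $\<S^\sigma,S\>_{\HS}\ge2c_1^2N^{1-2b}/C_0^2$.

To bound the other inner product, apply \eqref{eq:KL} on the block with $\Sigma'=P_N/(2N)$. It shows that $\mathcal I(S;\tilde M)\le mN/4$. For a fixed $M$ with $\|M\|\le1$ we have $\|M^\sigma\|_{\HS}^2\le4N^{1-4b}$. Hoeffding's lemma, with a factor $2$ for the conditioning, then gives
\[
\E\exp\big(\lambda\<M^\sigma,S\>_{\HS}\big)\le2\exp\big(2\lambda^2N^{-4b}/C_0^2\big).
\]
Now use the Donsker--Varadhan inequality $\E_Pf\le\mathrm{KL}(P\|Q)+\log\E_Qe^f$, where $P$ is the joint law of $(\tilde M,S)$ and $Q$ is the product of its marginals. Since $\log2\le mN/4$,
\[
\E\<\tilde M^\sigma,S\>_{\HS}\le\inf_{\lambda>0}\Big(\frac{mN}{2\lambda}+\frac{2\lambda N^{-4b}}{C_0^2}\Big)=\frac{2N^{-2b}\sqrt{mN}}{C_0}\le\frac{c_1^2N^{1-2b}}{C_0^2}.
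\]
Choose $w\le c_1^2/(96C_0^2)$. The expectation of \eqref{eq:excess} over $S$ and the training set is then at least
\[
\frac{c_1^2}{8C_0^2}\,wr_NN^{-2b}\gtrsim m^{-2b-2s}.
\]
Some value of $S$ attains at least this average.

\medskip\noindent\emph{The case $2b+2s\ge1/2$.}
Here Le Cam's two-point argument suffices. Let $P$ project onto $\operatorname{span}\{e_1,e_2\}$, let $J=e_1\otimes e_2+e_2\otimes e_1$, and take $\mathcal E=\{\frac12J,-\frac12J\}$. For the signal covariance $\frac12(P+tJ)$, $|t|\le1/2$, formula \eqref{eq:Delta} gives
\[
L(\tfrac12J)-L(-\tfrac12J)=-w\Big(\frac{\sigma_1^2+\sigma_2^2}2-w\sigma_1^2\sigma_2^2\Big)t+2w^2\sigma_1\sigma_2\,\E\big[\<\varepsilon,e_1'\>\<\varepsilon,e_2'\>\big].
\]
If $w\le1/9$, this affine function of $t$ has a nonzero slope that does not depend on the noise. It vanishes at a point $t_0$ with $|t_0|\le2w/(1-w)\le1/4$.

For $t=t_0\pm1/(8\sqrt m)$ the optimal parameters differ, and the wrong choice costs $\gtrsim m^{-1/2}$. By \eqref{eq:KL}, the divergence between the two training set distributions is at most $1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Under one of them, the rule therefore errs with probability at least $1/4$.
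\end{proof}

\subsection{A lower bound for the empirical target}
\label{ssec:erm}

The next class contains, for every possible training set, an operator adapted to it. Its entropy is therefore determined by the size of the support of the data, which should be as small as regularity allows.

\begin{lemma}\label{lem:support}
For every $\gamma\in(0,2]$ there is a constant $C_\gamma$ such that, for all $N\ge4$, the unit sphere of $\R^N$ carries a symmetric $(\gamma,C_\gamma)$-regular distribution $\mu_N$ with covariance $I/N$, supported on at most $\exp(C_\gamma N^{\gamma/2})$ points.
\end{lemma}

\begin{proof}
Take $n=\lceil N^2\exp(N^{\gamma/2}/2)\rceil$ independent Haar-distributed orthogonal matrices. Let $\mu_N$ be uniform on their columns and on the opposites of these columns. Symmetry, the covariance and the bound on the support hold for every realization.

Let $\psi(t)=\exp(|\sqrt Nt|^\gamma/4)$ and fix a unit vector $e$. If $z$ is uniform on the sphere, the even moments of $\sqrt N\<z,e\>$ are at most those of a standard Gaussian variable $g$. Since $|t|^\gamma\le1+t^2$,
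\[
\E\psi(\<z,e\>)\le\exp(1/4)\,\E\exp(g^2/4)<2 .
\]
Thus $\int\psi(\<z,e\>)\,d\mu_N(z)$ is an average of $n$ independent variables with mean less than $2$ and values in $[1,\exp(N^{\gamma/2}/4)]$. By Hoeffding's inequality, it exceeds $3$ with probability at most $\exp(-2N^2)$.

The sphere has an $N^{-1/2}$-net with at most $(3\sqrt N)^N<\exp(2N^2)$ points. For some realization, the integral is therefore at most $3$ at every point $e$ of the net. At these points $\|\sqrt N\<\cdot,e\>\|_{L^p(\mu_N)}\lesssim p^{1/\gamma}$, with a constant depending only on $\gamma$. Passing to an arbitrary unit vector changes $\sqrt N\<z,e\>$ by at most $1$. As $\|\sqrt N\<\cdot,e\>\|_{L^2(\mu_N)}=1$, regularity follows.
\end{proof}

\begin{proposition}\label{prop:erm}
Let $A$ satisfy \eqref{eq:svd}, and let $s>0$ and $\gamma\in(0,2]$. There are a Tikhonov class $\Theta$ with $\log\mathcal N(\Theta,r)\lesssim r^{-1/s}$ and constants $c>0$ and $\kappa=\kappa(\gamma)$ with the following property. For every $m$ there are $x$ and $\varepsilon$ satisfying Assumption \ref{ass:data}, with $\|x\|^2=2$ and $\|\varepsilon\|=1$, such that with probability at least $1/3$ every empirical target satisfies
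\[
L(\hat\theta)-L(\theta^\star)\ge c\,m^{-b-(1+\gamma/2)s}.
\]
\end{proposition}

\begin{proof}
\emph{The class.}
For $N\in\mathbb D$, identify $X_N$ and $X_N'$ with $\R^N$, and let $\Gamma_N=\operatorname{diag}(\sigma_{2N},\dots,\sigma_{3N-1})$. Consider all the matrices
\begin{equation}\label{eq:Q}
Q=\frac1n\sum_{j=1}^n\xi_j\zeta_j^\top,\qquad1\le n\le N,\quad\xi_j,\zeta_j\in\operatorname{supp}\mu_N .
\end{equation}
Their number is at most $\exp(CN^{1+\gamma/2})$, with $C$ depending only on $\gamma$. For each of them choose, by duality, a matrix $M_Q$ with $\|M_Q\|\le1$ and
\begin{equation}\label{eq:dual}
\<M_Q,Q\Gamma_N\>_{\HS}=\|Q\Gamma_N\|_{\tr}\ge c_1N^{-b}\|Q\|_{\tr}.
\end{equation}
Put $r_N=\frac12N^{-(1+\gamma/2)s}$ and $t_N=\frac18c_1r_NN^{-b}$, and define
\[
\mathcal E_N=\{r_NM_Q^\sharp-t_N\,e_1\otimes e_1:\ Q\text{ as in }\eqref{eq:Q}\},\qquad\mathcal E=\{0\}\cup\bigcup_{N\in\mathbb D}\mathcal E_N .
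\]
The elements of $\mathcal E_N$ have norm at most $r_N$. Hence $\mathcal E$ is compact, and it is covered at scale $r$ by $0$ and the sets $\mathcal E_N$ with $r_N>r$. This gives $\log\mathcal N(\mathcal E,r)\lesssim r^{-1/s}$.

\medskip\noindent\emph{The data.}
Let $N$ be the smallest element of $\mathbb D$ with $N\ge m$. Let $\xi\in X_N$ and $\zeta\in X_N'$ have law $\mu_N$, let $\xi_0$ be a uniform sign, and let the three be independent. Set
\[
x=\xi_0e_1+\xi,\qquad\varepsilon=\sum_l\<\zeta,e_l\>\,e_l' .
\]
Assumption \ref{ass:data} holds by Lemma \ref{lem:support}. Moreover $\|y\|^2\le3$, because $Ax$ and $\varepsilon$ are orthogonal. For a matrix $M$ in block $N$,
\begin{equation}\label{eq:cross}
\<M^\sharp u,x\>=\<M\Gamma_N\zeta,\xi\>,
\end{equation}
which has mean zero. In every other block $M^\sharp u=0$. Finally, for $0<t\le1/2$,
\begin{equation}\label{eq:price}
\Delta(-t\,e_1\otimes e_1)=wt\sigma_1^2-w^2\sigma_1^4\big(t-\tfrac12t^2\big)\in\big[\tfrac12c_0^2wt,\ wt\big].
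\end{equation}
This quantity is not random. It follows that $\hat L(E)\ge\hat L(0)$ for every $E\in\mathcal E\setminus\mathcal E_N$.

Choose $w\le c_0^2c_1/192$. By \eqref{eq:linear}, \eqref{eq:cross} and \eqref{eq:price}, every $E\in\mathcal E_N$ satisfies
\[
L(E)-L(0)\ge wr_NN^{-b}\Big(\frac{c_0^2c_1}{16}-6w\Big)\gtrsim m^{-b-(1+\gamma/2)s}.
\]
It remains to show that, with probability at least $1/3$, some $E\in\mathcal E_N$ has $\hat L(E)<\hat L(0)$. On that event every empirical target belongs to $\mathcal E_N$.

\medskip\noindent\emph{The overfitting event.}
Let $Q=\frac1m\sum_j\xi_j\zeta_j^\top$ be formed from the training set. Then $\|Q\|_{\tr}\le1$ and $\E\|Q\|_{\HS}^2=1/m$. Furthermore,
\[
\tr\big((QQ^\top)^2\big)=\frac1{m^4}\sum_{i,j,k,l}\<\zeta_i,\zeta_j\>\<\xi_j,\xi_k\>\<\zeta_k,\zeta_l\>\<\xi_l,\xi_i\>.
\]
By symmetry of $\mu_N$, a term has mean zero unless its four indices are equal or form two pairs. The former terms equal $1$, and the latter have mean $1/N$ or $1/N^2$. Hence
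\[
\E\tr\big((QQ^\top)^2\big)\le\frac{m+3m^2/N}{m^4}\le\frac4{m^3}.
\]
H\"older's inequality, applied to the singular values of $Q$ and to the expectation, gives
\[
\frac1m\le\big(\E\|Q\|_{\tr}\big)^{2/3}\Big(\frac4{m^3}\Big)^{1/3}.
\]
Thus $\E\|Q\|_{\tr}\ge1/2$, and so $\|Q\|_{\tr}\ge1/4$ with probability at least $1/3$.

On this event take $E=r_NM_Q^\sharp-t_Ne_1\otimes e_1$. The empirical mean of \eqref{eq:cross} for $M=M_Q$ is $\<M_Q,Q\Gamma_N\>_{\HS}$. By \eqref{eq:linear}, \eqref{eq:dual} and \eqref{eq:price},
\[
\hat L(E)-\hat L(0)\le wr_NN^{-b}\Big(-\frac{c_1}4+\frac{c_1}8+6w\Big)<0 .\qedhere
\]
\end{proof}

\subsection{Comparison of the rates}
\label{ssec:compare}

Proposition \ref{prop:erm} matches Corollary \ref{cor:rates} for the empirical target when $b+(1+\frac\gamma2)s<1/2$. Otherwise $2b+2s\ge1/2$, and Proposition \ref{prop:minimax} with Gaussian noise supplies the lower bound $m^{-1/2}$. For $\gamma=2$, Proposition \ref{prop:minimax} also matches the bound for the reflected target. This proves the three statements of the Introduction.

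The data in Proposition \ref{prop:erm} obey bounds that do not depend on $\gamma$. Taking $A=I$ and $\gamma$ arbitrarily small shows that the exponent $\min\{1/2,s\}$ of \cite{ratti} cannot be increased if the data are only assumed to be bounded.

For sub-Gaussian data with $b>0$ and $b+2s<1/2$, empirical risk minimization is suboptimal by a power of $m$. The cause is visible in \eqref{eq:cross}: it fits a correlation between signal and noise that is known to vanish, and that reflection removes. For instance, the Radon transform on the disk, with its usual weighted data space, has $b=1/4$ \cite[Chapter IV]{natterer}. The reflected target then achieves the rate $m^{-1/2}$ for every $s>0$, while the empirical target can fail to do so for every $s<1/8$.

The dependence on $\alpha$ in Corollary \ref{cor:rates} is also sharp under Assumption \ref{ass:affine}. To see this, carry out both block constructions with $\alpha s$ in place of $s$. In the first one, restrict each $M_N$ to the at most $2^{N^2}$ values of $S$, which leaves the proof unchanged. Define the distance between distinct parameters as $r_N^{1/\alpha}$, where $N$ is the first block in which they differ (first construction) or the smallest index such that $\mathcal E_N$ contains one of them (second construction). This is an ultrametric, with $\|E-E'\|\le2d(E,E')^\alpha$ and entropy $\lesssim r^{-1/s}$.

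\section{Conclusions and outlook}

For affine reconstruction methods, the worst-case exponent of the sample error has been determined in terms of the entropy of the class, the stability of the parametrization, the tails of the data and the degree of ill-posedness. For sub-Gaussian data, reflecting the noise gives the best exponent available to any rule that selects a parameter in the class.

Some questions remain open. When $\beta=1/2$, the upper and lower bounds differ by a factor $\log m$. For $\gamma<2$, the best exponent over all rules lies between $\min\{1/2,2b+(1+\frac\gamma2)\alpha s\}$ and $\min\{1/2,2b+2\alpha s\}$, and a robust estimate of the risk might attain the larger value. Finally, the lower bounds do not cover rules whose output may leave the class, nor classes known to contain the best affine estimator.

\end{document}
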